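# Joint Transfers Beyond Coalitional Blotto Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who face a common opponent can sometimes help one another by exchanging resources and prizes. Does this depend on the rule that decides who wins? We study the question in the coalitional Blotto game, where two players fight one adversary on separate fronts. Shah and Marden showed that, under General Lotto payoffs, almost every game admits a joint transfer of budget and valuation that benefits both players. We extend their theorem to all ratio contests, in which a player's share is a nonincreasing, right-continuous function of the adversary-to-player budget ratio. No smoothness or convexity is assumed, and the fronts may have different rules. Among games with positive payoffs, and up to a null set, arbitrarily small mutually beneficial transfers exist exactly when the adversary needs its whole budget. We also treat a common contest that is positive, strictly monotone and real-analytic, but not necessarily of ratio form. Here such transfers exist almost everywhere if and only if the contest is not a function of a weighted difference of the budgets. Finally, the existence result for ratio contests extends to any number of players when the contests are piecewise analytic.

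## 1 Introduction

Competitors with a shared rival have several ways to cooperate. Political parties can move campaign funds between them, and firms can cede markets to one another. The rules of these competitions vary widely. Some reward the larger expenditure outright, some resemble lotteries, and some turn on a majority of many small battles. Advice about alliances is most useful when it does not depend on which rule is in force.

A standard framework for such questions is the coalitional Blotto game of Kovenock and Roberson [7]. Two players fight a common adversary on disjoint fronts. The players may first make a public transfer, after which the adversary divides its budget between the fronts. Kovenock and Roberson identified the games in which a gift of budget benefits both the donor and the recipient. Rietzke and Roberson [8] found a closely related region for the lottery contest. Later work has considered lossy transfers [12], uncertain budgets [4], and networks of contests [1].

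Budget transfers, however, fail on a large set of games. Shah and Marden [10] therefore introduced *joint transfers*, which move budget and battlefield valuation together, and proved that almost every game admits a mutually beneficial one. The same theorem appears in their recent comparison of alliance mechanisms [11, Theorem 1(d)]. Its proof uses the explicit General Lotto payoffs and the explicit best response of the adversary. Such formulas are unavailable for many contests, including general Blotto games with finitely many unequal battlefields. Classical generic inefficiency arguments [3, 13] do not fill the gap, because they perturb the agents' objectives, whereas here the contest is given.

This leads to the question of the paper:

> For which contests do mutually beneficial joint transfers exist in almost every game?

We answer it for two broad classes. Theorem 1 covers two players and every pair of ratio contests, with no regularity beyond monotonicity and right-continuity. Up to a null set, a game with positive payoffs admits arbitrarily small mutually beneficial transfers exactly when the adversary needs its whole budget. In particular, the theorem of [10] holds for all strictly decreasing ratio contests. Theorem 2 covers two players with a common positive, strictly monotone, analytic contest, and shows that the difference form is the only exception. Theorem 3 extends the existence part of Theorem 1 to any number of players with piecewise analytic ratio contests.

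We use the gradient test for mutual improvement from [10], which is Smale's first-order condition for Pareto optimality [13]. In Theorem 1 the payoffs need not be differentiable. The main step there is to show that a failure of mutual improvement on a set of positive measure would itself force enough regularity to reach a contradiction.

## 2 Model

We first describe a single contest and then the coalitional game.

### 2.1 Standard Contest

A player with budget $X>0$ faces an adversary who commits $Y\ge 0$. A *contest* specifies the share $P(X,Y)\in[0,1]$ of the valuation that the player wins. The adversary wins the rest.

A **ratio contest** has $P(X,Y)=p(Y/X)$, where $p:[0,\infty)\to[0,1]$ is nonincreasing and right-continuous, and hence lower semicontinuous. Examples include the following.

- The General Lotto payoff used in [10], with $p(r)=1-r/2$ for $r\le1$ and $p(r)=1/(2r)$ for $r\ge1$.
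- The Tullock contests $p(r)=1/(1+r^\theta)$ for $\theta>0$. The case $\theta=1$ is the lottery.
- The player's security value in a Blotto game with finitely many battlefields, hard budget constraints, and ties awarded to the adversary. The objective may be any nondecreasing $[0,1]$-valued function of the set of battlefields won, such as a weighted sum or a majority.

In the last example, the agents choose $a$ and $c$ in a simplex, and the player wins battlefield $j$ when $a_j>rc_j$. The payoff is lower semicontinuous in $(r,c)$ and nonincreasing in $r$. These properties survive averaging over $a$, minimizing over $c$, and taking the supremum over mixed strategies.

An **analytic contest** is a continuous function $P:(0,\infty)\times[0,\infty)\to(0,1]$ that is real-analytic on $\Omega=(0,\infty)^2$ and satisfies $P_X>0>P_Y$ there. It is of **difference form** if $P(X,Y)=g(cX-Y)$ for some function $g$ and some $c>0$. Hirshleifer's logistic contest [5] is an example.

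### 2.2 Coalitional Game

Fix contests $P_1$ and $P_2$ for the two fronts.

**Stage 0.** Player $i$ has valuation $\phi_i$ and budget $X_i$, and the adversary has budget $X_A$. A game is a point $G=(\phi_1,\phi_2,X_1,X_2,X_A)\in\mathbb R^5_{>0}$.

**Stage 1.** Player 1 publicly passes budget $\tau^b$ and valuation $\tau^v$ to Player 2. Either amount may be negative, provided that the new parameters $\overline X_i$ and $\overline\phi_i$ are positive. As in [10], valuation is divisible, and a transfer changes the stake on each front but not the contest played there.

**Stage 2.** The adversary chooses $Y_1,Y_2\ge0$ with $Y_1+Y_2\le X_A$ to minimize $\sum_i\overline\phi_iP_i(\overline X_i,Y_i)$. A minimizer exists by lower semicontinuity. Ties are broken by an arbitrary fixed rule.

**Stage 3.** Player $i$ receives $u_i=\overline\phi_iP_i(\overline X_i,Y_i)$.

A transfer is *mutually beneficial* if it strictly raises every player's payoff. A game is **improvable** if it admits arbitrarily small mutually beneficial transfers. A game is **tight** if, when no transfer occurs, every best response spends all of $X_A$. With $N$ players the definitions are the same, and a transfer is any redistribution of budgets and valuations that preserves the two totals.

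### 2.3 Numerical Example

Let $G^1=(1,1,1,1,4)$. With General Lotto payoffs on both fronts, each player receives $1/4$. No transfer helps both, since the adversary can hold their total to $1/2$ by spending in proportion to their budgets.

Now let Player 1's front be a lottery. Put $a_1=\sqrt{\phi_1X_1}$ and $a_2=\sqrt{\phi_2X_2/2}$. As long as $Y_1>0$ and $Y_2>X_2$, the adversary's first-order condition gives
$$u_i=\frac{a_i(a_1+a_2)}{X_A+X_1}.$$
The transfer $(\tau^b,\tau^v)=(0.1,-0.1)$ stays in this regime and multiplies both payoffs by $99/98$. Thus the location of the exceptional games depends on the contests.

## 3 Results

Our main theorem shows that the size of the exceptional set does not, under two natural conditions.

**Theorem 1.** *Let the two players face arbitrary ratio contests $p_1$ and $p_2$.*

*(a) Almost every tight game in which both payoffs are positive is improvable.*

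*(b) Almost no game that is not tight is improvable.*

*In particular, if $p_1$ and $p_2$ are strictly decreasing, then almost every game is improvable.*

The last statement follows because strictly decreasing contests make every game tight and every payoff positive. Taking both contests to be General Lotto recovers [10]; normalizing $X_A=1$ does not affect null sets.

Positivity cannot be dropped from (a). Let $p_1(r)=p_2(r)=\max(1-r,0)$, and consider the open set where $\phi_1/X_1>\phi_2/X_2$ and $X_1<X_A<X_1+X_2$. Every game in it is tight and pays Player 1 nothing, so none is improvable.

Outside the ratio form, there is exactly one obstruction among analytic contests.

**Theorem 2.** *Let both players face the same analytic contest $P$.*

*(a) If $P$ is not of difference form, then almost every game is improvable.*

*(b) If $P$ is of difference form, then there is a nonempty open set of games with no mutually beneficial joint transfer of any size.*

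Call a ratio contest *piecewise analytic* if $p$ is real-analytic on $(0,\infty)$ outside a closed countable set. The General Lotto and Tullock contests qualify.

**Theorem 3.** *Let $N\ge2$ players face piecewise analytic ratio contests $p_1,\dots,p_N$. Then almost every tight game in which all payoffs are positive is improvable.*

### 3.1 Preliminaries

We use Fubini's theorem, Lusin's theorem, the Lebesgue density theorem, and the following standard facts [2, 9].

- **(F1)** Let $f$ be a real function of one variable that is differentiable, along its domain, at each point of a set $A$. Then $f$ maps null subsets of $A$, and the set $A\cap\{f'=0\}$, to null sets. If $f'\ne0$ on $A$ and $f(A)$ is null, then $A$ is null.
- **(F2)** A Lipschitz function on $\mathbb R$ agrees with a $C^1$ function outside a set of arbitrarily small measure.

A function has *approximate derivative* $\kappa$ at $t$ if it has derivative $\kappa$ along some set of density one at $t$. This number is unique when it exists.

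Normalize the valuations to $(s,1-s)$, and let $V=u_1+u_2$ be the adversary's optimal value. The function $V$ is lower semicontinuous. It is also concave in $s$, being a minimum of affine functions. If a best response leaves the players with shares $q_1,q_2$, then $q_1-q_2$ is a supergradient of $V$ in $s$.

Call a game *determinate* if the derivative $V_s$ exists. Almost every game is determinate. In such a game all best responses give the same shares, namely the Borel functions
$$q_1=V+(1-s)V_s,\qquad q_2=V-sV_s. \tag{1}$$
Call a set of determinate games *unordered* if no mutually beneficial transfer leads from one of its members to another.

**Lemma 1.** *Let $\mathcal B$ be a Borel set of determinate games. If every compact unordered subset of $\mathcal B$ is null, then almost every game in $\mathcal B$ is improvable.*

*Proof.* Let $\mathcal B_n$ consist of the games in $\mathcal B$ from which no mutually beneficial transfer leads to a determinate game within distance $1/n$. Projections of Borel sets are Lebesgue measurable [6], so $\mathcal B_n$ is measurable. Its compact subsets of diameter less than $1/n$ are unordered, and hence null. Thus $\mathcal B_n$ is null. Every game in $\mathcal B\setminus\bigcup_n\mathcal B_n$ is improvable. ∎

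**Lemma 2.** *Let $A\subset\mathbb R^d$ be measurable, and let $f_1,\dots,f_n$ be differentiable at almost every point of $A$. Suppose that no $z,z'\in A$ satisfy $f_i(z')>f_i(z)$ for all $i$. Then, almost everywhere on $A$, some nontrivial nonnegative combination of the gradients $\nabla f_i$ vanishes.*

*Proof.* If no such combination vanishes at $z$, Gordan's theorem gives an open cone with vertex $z$ in which, near $z$, all the $f_i$ exceed their values at $z$. The set $A$ avoids this part of the cone, so $z$ is not a density point of $A$. ∎

**Lemma 3.** *For $i=1,2$, let $q_i,r_i,\kappa_i$ be real functions of a variable $t_i$. Call $(t_1,t_2)$ admissible if $q_i$ and $r_i$ are differentiable at $t_i$, with $r_i'\ne0$ and $q_1'/r_1'\neq q_2'/r_2'$. Then there are only countably many $R$ for which*
$$q_1+\kappa_1(r_1-R)=q_2+\kappa_2(r_2-R) \tag{2}$$
*holds on a measurable set of admissible points of positive area.*

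*Proof.* Among uncountably many sets of positive area, two intersect in a set $S$ of positive area. On $S$, equation (2) holds for two values of $R$. Hence $\kappa_1=\kappa_2$ and $q_1+\kappa_1r_1=q_2+\kappa_2r_2$ on $S$.

On a slice of $S$ with $t_1$ fixed, both $\kappa_2$ and $q_2+\kappa_2r_2$ are therefore constant. Differentiating at a non-isolated point of the slice gives $q_2'/r_2'=-\kappa_2$. Slices with $t_2$ fixed give $q_1'/r_1'=-\kappa_1$. The two ratios thus agree almost everywhere on $S$, contradicting admissibility. ∎

### 3.2 Proof of Theorem 1

Put $x=X_1/(X_1+X_2)$ and $R=X_A/(X_1+X_2)$. A game is now a triple $(s,x,R)$, and a transfer changes $(s,x)$ while fixing $R$. In terms of the ratios $Y_i/X_i$,
$$V(s,x,R)=\min\{sp_1(r_1)+(1-s)p_2(r_2):\ r_1,r_2\ge0,\ xr_1+(1-x)r_2\le R\}.$$
Let $\rho_i(q)=\min\{r\ge0:p_i(r)\le q\}$. This function is finite and nonincreasing on $(\inf p_i,\infty)$. In a determinate game, the cheapest best response is $r_i=\rho_i(q_i)$, and from now on $r_i$ denotes this response. The game is tight exactly when
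$$x(r_1-R)+(1-x)(r_2-R)=0. \tag{3}$$
If a tight game has $r_1\ne r_2$, then $r_1,r_2\ne R$, and the shares determine $x$ through
$$x=\frac{R-r_2}{r_1-r_2}. \tag{4}$$

**Part (a).** By Lemma 1, it suffices to rule out a compact unordered set $E$ of positive measure that consists of tight determinate games with $q_1,q_2>0$.

Since $V_s$ is monotone in $s$, its derivative $V_{ss}$ along the determinate games exists almost everywhere. By (1),
$$\partial_sq_1=(1-s)V_{ss},\qquad \partial_sq_2=-sV_{ss}. \tag{5}$$
Passing to a subset, we may assume that $s\ne x$ on $E$ and that $E$ lies within one of the cases in Table 1.

**Table 1: The four cases.**

| Case | Ratios | Shares | Curvature |
|---|---|---|---|
| 1 | $r_1=r_2$ | any | any |
| 2 | $r_1\ne r_2$ | $q_1=q_2$ | any |
| 3 | $r_1\ne r_2$ | $q_1\ne q_2$ | $V_{ss}=0$ |
| 4 | $r_1\ne r_2$ | $q_1\ne q_2$ | $V_{ss}\ne0$ |

***Case 1.*** Here $r_1=r_2=R$. By Fubini's theorem, there are $x$ and $s<s'$ for which
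$$S=\{R:(s,x,R)\in E,\ (s',x,R)\in E\}$$
has positive measure. Choose a density point $t$ of $S$ at which both $p_i$ are differentiable, and put $\Delta_i(h)=p_i(t)-p_i(t+h)$.

Each interval $(t,t+h)$ contains some $R\in S$. Since $(R,R)$ is the cheapest best response there, $p_i(t)>p_i(R)$. Hence $\Delta_i(h)>0$ for all $h>0$.

Fix $0<\eta<\min(x,1-x)$. Choose $\varepsilon>0$ such that, for every $0<h\le\varepsilon$, the set $S-t$ meets both $[xh,(x+\eta)h]$ and $[(1-x)h,(1-x+\eta)h]$. The numbers $M_i=\sup_{0<h\le\varepsilon}\Delta_i(h)/h$ are positive and finite.

Take $R\in S$ with $R-t$ in the first interval. The allocation $(t+h,t)$ is affordable in the game $(s',x,R)$, where $(R,R)$ is optimal. Therefore
$$s'\Delta_1(h)\le s'\Delta_1(R-t)+(1-s')\Delta_2(R-t)\le(x+\eta)h\,\big(s'M_1+(1-s')M_2\big).$$
Dividing by $h$ and taking the supremum gives
$$(1-x-\eta)s'M_1\le(x+\eta)(1-s')M_2.$$
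The second interval, the allocation $(t,t+h)$ and the weight $s$ similarly give
$$(x-\eta)(1-s)M_2\le(1-x+\eta)sM_1.$$
Multiply these inequalities, cancel $M_1M_2$, and let $\eta\to0$. We obtain $s'(1-s)\le s(1-s')$, which contradicts $s<s'$.

***Case 2.*** Here the payoffs are $(sV,(1-s)V)$. Two games in $E$ with the same $s$ and $R$ must have the same $V$, since $E$ is unordered. They then have the same shares, and the same $x$ by (4). Thus $E$ meets each line in the $x$-direction at most once, so it is null.

The remaining cases rely on the following regularity statement. Write $E_R$ for the slice of $E$ in the $(s,x)$-plane.

**Lemma 4.** *Suppose that $E_R$ has positive area and that $q_1\ne q_2$ on it. Then $E_R$ has a compact subset $A$ of positive area on which $V$ is continuous and*
$$sq_1=F_1(V),\qquad(1-s)q_2=F_2(V). \tag{6}$$
*Here $F_1,F_2$ are positive $C^1$ functions on an open interval, with $F_1(v)+F_2(v)=v$.*

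*Proof.* Let $D=u_1-u_2$. Between two games in $E_R$, the changes in $u_1$ and $u_2$ cannot have the same strict sign. The change in $V$ is therefore at most the change in $D$ in absolute value. So $V=T(D)$ on $E_R$ for some 1-Lipschitz function $T:\mathbb R\to\mathbb R$.

By (F2), the line is covered, up to a null set, by Borel sets $K_n$ on which $T$ agrees with $C^1$ functions $T_n$. Let $Z$ be the union of the uncovered set and the sets $K_n\cap\{T_n'=0\}$. Then $T(Z)$ is null. Since $V_s=q_1-q_2\ne0$, applying (F1) for each fixed $x$ shows that the games with $D\in Z$ have zero area.

Consequently, on a subset of positive area, $D$ lies in a single $K_n$ and in a single open interval on which $T_n'\ne0$. On this subset $D=T_n^{-1}(V)$, so (6) holds with $F_{1,2}(v)=(v\pm T_n^{-1}(v))/2$. As the payoffs are positive, we may shrink the interval to make both $F_i$ positive. Lusin's theorem then gives $A$. ∎

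***Case 3.*** Fix $R$ such that $E_R$ has positive area, and take $A$ from Lemma 4. Almost every point of $A$ is non-isolated in its slice with $x$ fixed. At such a point, differentiate the first equation of (6) in $s$. By (5), $\partial_sq_1=0$, so $q_1=F_1'(V)(q_1-q_2)$. Combining this with (6),
$$1-\frac1{F_1'(V)}=\frac{q_2}{q_1}=\frac{F_2(V)}{F_1(V)}\cdot\frac{s}{1-s}.$$
Replace $A$ by a compact subset of positive area on which this identity holds. On $A$, the value $V$ now determines $s$, then the shares by (6), and then $x$ by (4).

The images under $V$ of the slices of $A$ with different $x$ are thus disjoint compact sets. Uncountably many slices have positive length. By (F1), so do their images, which is impossible.

***Case 4.*** Fix any $R$ such that $E_R$ has positive area, and take $A$ from Lemma 4. We will establish (2) in three steps.

*Step 1: a first-order condition.* The monotone function $\rho_i$ is differentiable almost everywhere on $[\inf p_i,\infty)$, and $\partial_sq_i\ne0$ by (5). By (F1), $\rho_i$ is differentiable at $q_i$ for almost every game in $A$. Discard the other games.

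The function
$$\varepsilon\mapsto x\rho_1\Big(q_1+\frac{\varepsilon}{s}\Big)+(1-x)\rho_2\Big(q_2-\frac{\varepsilon}{1-s}\Big)$$
equals $R$ at $\varepsilon=0$. A smaller value would give a best response that leaves budget unspent, contrary to tightness. Hence
$$\frac{x}{s}\rho_1'(q_1)=\frac{1-x}{1-s}\rho_2'(q_2). \tag{7}$$

For fixed $s$, equations (4) and (6) express $x$ as a function of $V$, and this function is differentiable at every value that $V$ takes on the slice. If either $\rho_i'(q_i)$ vanishes, then both do by (7), and so does the derivative of this function. By (F1), such games have zero area. Discard them, and pass again to a compact set $A$ of positive area.

By (F1) once more, a slice with $s$ fixed that has positive length has an image under $V$ of positive length. Therefore the compact set
$$A^*=\{(s,V(s,x,R)):(s,x)\in A\}$$
has positive area.

Put $m_i=-1/\rho_i'(q_i)>0$. Equation (7) reads $sm_1/x=(1-s)m_2/(1-x)$. Since $s\ne x$, we have $m_1\ne m_2$. Substituting into (3) gives
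$$sm_1(r_1-R)+(1-s)m_2(r_2-R)=0. \tag{8}$$

*Step 2: reciprocal shares.* Let $b_i=1/q_i$. By (6), $(b_1,b_2)=\Psi(s,V)$, where
$$\Psi(s,v)=\Big(\frac{s}{F_1(v)},\frac{1-s}{F_2(v)}\Big),\qquad \det D\Psi=-\frac{sF_1'/F_1+(1-s)F_2'/F_2}{F_1F_2}.$$
Because $F_1'+F_2'=1$, the determinant vanishes for at most one $s$ for each $v$. So $\Psi$ is a $C^1$ diffeomorphism on a neighborhood of some density point of $A^*$. Let $S_R$ be the image of the part of $A^*$ in this neighborhood. It has positive area.

On the image of the neighborhood, regard $k=F_1(v)/F_2(v)$ as a $C^1$ function of $(b_1,b_2)$. It is constant in the direction $\partial_s\Psi$, which is parallel to $(1,-k)$. Thus
$$\partial_1k=k\,\partial_2k. \tag{9}$$

The quantities $q_i$, $r_i$, $m_i$ and $\beta_i:=b_im_i$ are functions of $b_i$ alone, and these functions do not depend on $R$. Put $H_i=\beta_i(r_i-R)$, which is nonzero on $S_R$. Equation (8) says that $u_1H_1+u_2H_2=0$, so
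$$k(b_1,b_2)=-H_2(b_2)/H_1(b_1)\quad\text{on }S_R. \tag{10}$$

*Step 3: differentiation.* Almost every point of $S_R$ is a density point of both its horizontal slice and its vertical slice. At such a point, (10) shows that $H_1$ and $H_2$ have approximate derivatives
$$H_1'=-H_1\,\partial_1k/k,\qquad H_2'=-H_1\,\partial_2k.$$
These are equal by (9).

The function $r_i=\rho_i(1/b_i)$ has derivative $r_i'=1/(m_ib_i^2)$. Hence $\beta_i=H_i/(r_i-R)$ also has an approximate derivative. Call it $\kappa_i(b_i)$, and note that it does not depend on $R$. Since $\beta_ir_i'=q_i$, the product rule gives
$$H_i'=q_i+\kappa_i(r_i-R).$$
Thus (2) holds almost everywhere on $S_R$, with $t_i=b_i$. These points are admissible, because $q_i'/r_i'=-m_i$ and $m_1\ne m_2$.

Since $E$ has positive measure, this argument applies to uncountably many $R$, contradicting Lemma 3. This proves (a).

**Part (b).** Consider a determinate game that is not tight. Its cheapest best response $r$ leaves budget unspent. Each $p_i$ must be constant just to the right of $r_i$, since otherwise the adversary could do better. Hence $q=(q_1,q_2)$ belongs to a countable set that depends only on the contests.

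The function $V(s,x,\cdot)$ is constant on a nondegenerate interval ending at $R$. For each $(s,x)$, only countably many $R$ are right endpoints of maximal such intervals. So, outside a null set of games, there is a rational $R^+>R$ with $V(s,x,R^+)=V(s,x,R)$.

The concave function $V(\cdot,x,R^+)$ is bounded above by $\ell(s')=s'q_1+(1-s')q_2$, with equality on an interval containing $s$. For each $x$, only countably many such intervals arise, as they are indexed by $(q,R^+)$. Outside another null set, $s$ is therefore interior to its interval.

Now let $(s',x')$ be close to $(s,x)$. The allocation $r$ is affordable at $(x',R)$, and every allocation affordable at $(x',R)$ is affordable at $(x,R^+)$. It follows that $V(s',x',R)=\ell(s')$. By (1), all nearby games with the same $R$ have shares $q$. Their payoffs $s'q_1$ and $(1-s')q_2$ cannot both exceed the original payoffs. ∎

### 3.3 Proof of Theorem 2

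The adversary always spends its whole budget, and in a determinate game its best response is unique.

**Part (a).** Suppose that the conclusion fails. By Lemma 1, there is a compact unordered set $E$ of positive measure in the coordinates $(s,X_1,X_2,X_A)$. Up to exchanging the players, we may assume that $E$ lies in one of two cases.

***Case 1: $Y_2=0$.*** The payoffs on $E$ are $sP(X_1,X_A)$ and $(1-s)P(X_2,0)$. The monotone function $P(\cdot,0)$ is differentiable almost everywhere. Apply Lemma 2 on the slices with $X_1+X_2$ and $X_A$ fixed. Almost everywhere on $E$, the two gradients in $(s,X_1)$ are dependent, which means that
$$s\,\frac{P_X(X_1,X_A)}{P(X_1,X_A)}=(1-s)\frac{P_X(X_2,0)}{P(X_2,0)}.$$
Given the budgets, this holds for at most one $s$. So $E$ is null, a contradiction.

***Case 2: $Y_1,Y_2>0$.*** Define analytic functions on $\Omega$ by
$$e=-1/P_Y,\quad a=Pe,\quad b=1/P,\quad \mu=P_Xe,\quad A=\nabla\log a,\quad B=b\,(\mu,-1).$$
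Put $z_i=(X_i,Y_i)$. The adversary's first-order condition gives
$$s=\frac{e(z_1)}{e(z_1)+e(z_2)},\qquad u_i=\frac{a(z_i)}{e(z_1)+e(z_2)}.$$
Thus each game in $E$ is a smooth function of its pair $(z_1,z_2)$. Smooth maps of $\mathbb R^4$ preserve null sets, so these pairs form a Borel set $Z\subset\Omega^2$ of positive measure.

Games related by a transfer have the same $z_1+z_2$. By Lemma 2, at almost every point of $Z$, a nontrivial nonnegative combination of $du_1$ and $du_2$ vanishes on all directions $(v,-v)$.

Differentiating $\log(u_1/u_2)$ and the identity $b(z_1)u_1+b(z_2)u_2=1$ in such a direction gives
$$\frac{du_1}{u_1}-\frac{du_2}{u_2}=\big(A(z_1)+A(z_2)\big)\cdot v,$$
$$b(z_1)\,du_1+b(z_2)\,du_2=\frac{\big(B(z_1)-B(z_2)\big)\cdot v}{e(z_1)+e(z_2)}.$$
Hence $\det\big(A(z_1)+A(z_2),\,B(z_1)-B(z_2)\big)=0$ on a set of positive measure. By analyticity, it vanishes on all of $\Omega^2$. Differentiating in $z_1$ at $z_1=z_2$ shows that $\det(A,\partial B)=0$ for every directional derivative $\partial$.

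Let $L=\partial_X+\mu\partial_Y$, so that $LP=0$. Take first $\partial=L$, and then $\partial=\partial_Y$, using $b_Y=b/a$. We obtain
$$a_Y\,L\mu=0,\qquad La+a\mu_Ya_Y=0. \tag{11}$$
Differentiating $LP=0$ in $Y$ gives $LP_Y=-\mu_YP_Y$, and therefore $La=a\mu_Y$. Moreover, $1+a_Y=PP_{YY}/P_Y^2$. The second equation of (11) thus becomes $\mu_YP_{YY}=0$.

A positive, strictly decreasing function on $(0,\infty)$ is not affine, so $P_{YY}\not\equiv0$. By analyticity, $\mu_Y\equiv0$. Then $La\equiv0$, and the first equation of (11) becomes $a_Y\mu_X\equiv0$. There are two possibilities.

- If $\mu_X\equiv0$, then $\mu$ is a constant $c>0$. So $P_X+cP_Y=0$, and $P$ is of difference form, contrary to assumption.
- If $a_Y\equiv0$, then $La\equiv0$ shows that $a$ is constant. So $u_1=u_2=1/(b(z_1)+b(z_2))$, and the common differential must vanish on the directions $(v,-v)$ almost everywhere on $Z$. Taking $v=(0,1)$ and using $b_Y=b/a$ gives $P(z_1)=P(z_2)$. This holds only on a null set, a contradiction.

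**Part (b).** Let $P=g(cX-Y)$. Then $g:\mathbb R\to(0,1]$ is analytic with $g'>0$. Since $g$ is bounded, neither $g$ nor $\log g$ is affine. Hence $g''$ and $(\log g)''$ have only countably many zeros. Put $g_0=\inf g$.

We first choose a base point. For $\lambda>0$, let $d_\lambda$ minimize $g(d)-\lambda d$ over $d\le0$. The minimum value is concave in $\lambda$, so the minimizer is unique for all but countably many $\lambda$. For each $d\le0$ we have $g(d_\lambda)\le g(d)-\lambda d$, so $g(d_\lambda)\to g_0$ as $\lambda\to0$. For small $\lambda$, it follows that $d_\lambda<0$ and $g'(d_\lambda)=\lambda$, so distinct $\lambda$ give distinct minimizers. We can therefore choose $\lambda$ whose minimizer $d_*<0$ is unique and satisfies
$$g(d_*)<\tfrac12\big(g_0+g(0)\big),\qquad g''(d_*)>0,\qquad(\log g)''(d_*)\ne0. \tag{12}$$

The quantity $D=c(X_1+X_2)-X_A$ is unchanged by transfers. Suppose that $D<0$. Writing $d=cX_1-Y_1$, the adversary minimizes
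$$f(d)=sg(d)+(1-s)g(D-d)$$
over $[D-cX_2,\,cX_1]$. This interval contains $[D,0]$, however the budget is split. Put $W(s,D)=\min_{[D,0]}f$, so that $V\le W$.

At $(s,D)=(\frac12,2d_*)$, the point $d_*$ is the unique minimizer of $f$ on $[D,0]$. To see this, add the inequalities $g(t)\ge g(d_*)+\lambda(t-d_*)$ for $t=d$ and $t=D-d$. The minimum is nondegenerate by (12). Outside $[D,0]$ we have
$$f\ge\min(s,1-s)\,g(0)+\max(s,1-s)\,g_0,$$
and at $s=\frac12$ this exceeds $g(d_*)$.

Consequently, there is $\eta>0$ with the following property. When $|s-\frac12|\le\eta$ and $|D-2d_*|\le\eta$, the best response $d(s,D)$ is unique, smooth, and independent of the budget split, and $V=W$. At $(\frac12,2d_*)$, implicit differentiation gives $\partial_sd=-2g'/g''$, and so
$$\partial_su_1=-\partial_su_2=g-\frac{g'^2}{g''}=\frac{g^2(\log g)''}{g''}\ne0,\qquad W_{ss}=-\frac{4g'^2}{g''}<0.$$
After shrinking $\eta$, the two payoffs are strictly monotone in $s$, in opposite directions, throughout this neighborhood.

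The function $W$ is continuous, concave in $s$, and symmetric about $s=\frac12$. Since $W_{ss}<0$ at the base point, $W(\cdot,2d_*)$ has its unique maximum at $\frac12$. Hence every $(s,D)$ close enough to $(\frac12,2d_*)$ satisfies
$$W(s,D)>\max_{s'\in[0,1],\ |s'-1/2|\ge\eta}W(s',D).$$
The corresponding games form a nonempty open set. In any of them, a transfer to $|s'-\frac12|\ge\eta$ lowers the sum of the payoffs. A transfer to $|s'-\frac12|<\eta$ either leaves both payoffs unchanged or lowers one of them. ∎

The mechanism in part (b) is that the adversary exactly offsets any budget transfer. This resembles Warr's neutrality theorem for public goods [14].

### 3.4 Proof of Theorem 3

Let $s$ and $x$ be the vectors of valuations and budgets, each normalized to sum to one, and let $R=X_A/\sum_iX_i$. The space of games has dimension $2N-1$. As before, $V$ is concave in $s$, and the shares are unique wherever it is differentiable in $s$. Lemma 1 and the definition of the cheapest best response $r$ carry over unchanged.

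Suppose that $E$ is a compact unordered set of positive measure, consisting of tight determinate games with positive payoffs. Let $C_i$ be the countable set formed by $0$, the points where $p_i$ is not analytic, and the isolated zeros of $p_i'$. If $r_i\notin C_i$, then $m_i:=-p_i'(r_i)>0$, since otherwise $p_i$ would be constant near $r_i$ and $r$ would not be cheapest.

Passing to a subset of positive measure, we may assume that:

- the set $I=\{i:r_i\notin C_i\}$ is the same throughout $E$;
- for each $j\notin I$, the ratio $r_j$ is a constant and $R\ne r_j$;
- $s_1/x_1\ne s_2/x_2$.

The set $I$ is nonempty, since otherwise the equation $\sum_jx_jr_j=R$ would confine $E$ to a null set.

The adversary's first-order condition gives $\lambda>0$ with $s_im_i=\lambda x_i$ for all $i\in I$. Put $e_i=s_i/\lambda$ for every $i$. For $i\in I$ we have $e_i=x_i\eta_i(r_i)$, where $\eta_i=-1/p_i'$. The game and its payoffs are then smooth functions of the $2N-1$ parameters
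$$z=\big(x,\ (r_i)_{i\in I},\ (e_j)_{j\notin I}\big),$$
through $s_i=e_i/\sum_je_j$, $R=\sum_ix_ir_i$ and $u_i=s_iq_i$. The parameters of the games in $E$ therefore form a Borel set $Z$ of positive measure.

The function $R(z)$ has no critical points, so we may apply Lemma 2 on its level sets. At almost every $z\in Z$, there is a nonzero $w\ge0$ such that $\sum_iw_i\,du_i$ is a multiple of $dR$. Normalize $w$ so that $\sum_iw_iu_i=1$. Then $z$ is a critical point of
$$\sum_i\big[(w_iq_i-1)e_i-(\gamma r_i+\alpha)x_i\big]$$
for some constants $\gamma$ and $\alpha$, where $\alpha$ is the multiplier for $\sum_ix_i=1$.

The derivatives in $e_j$ give $w_jq_j=1$ for $j\notin I$. With this, the derivatives in $x_i$ give $(w_iq_i-1)e_i=(\gamma r_i+\alpha)x_i$ for every $i$. The left sides sum to zero, so $\alpha=-\gamma R$. Together with the derivatives in $r_i$, this yields
$$(w_iq_i-1)e_i=\gamma x_i(r_i-R)\quad\text{for all }i,\qquad (w_iq_i-1)\eta_i'=w_i+\gamma\quad\text{for }i\in I. \tag{13}$$

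If $\gamma=0$, then any $i\in I$ has both $w_iq_i=1$ and $w_i=0$, which is impossible. So $\gamma\ne0$. Any $j\notin I$ would then have $r_j=R$, which we excluded. Hence $I$ contains every player, and eliminating $w_i$ from (13) gives
$$q_i+\kappa_i(r_i-R)=-1/\gamma,\qquad\text{where }\kappa_i=m_i(1-q_i\eta_i').$$
Each $\kappa_i$ depends only on $r_i$. So Players 1 and 2 satisfy (2) with $t_i=r_i$. The point $(r_1,r_2)$ is admissible, because $s_1/x_1\ne s_2/x_2$ implies $m_1\ne m_2$.

Finally, the map $z\mapsto(r_1,r_2,R)$ is a submersion wherever $r_1\ne r_2$. It therefore sends a compact subset of $Z$ of positive measure, on which the preceding conclusions hold, to a compact set of positive volume. By Fubini's theorem, (2) holds on an admissible set of positive area for uncountably many $R$. This contradicts Lemma 3. ∎

### 3.5 Numerical Example Revisited

Return to $G^1=(1,1,1,1,4)$. With General Lotto payoffs it has no mutually beneficial transfer, although almost every nearby game has one. With a lottery on the first front, $G^1$ itself has one, and Theorem 1 shows that this is typical.

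Now use the logistic contest $P(X,Y)=1/(1+e^{Y-X})$ on both fronts. Put $\omega=e^{(X_1+X_2-X_A)/2}$, which equals $e^{-1}$ at $G^1$. For games near $G^1$, solving the adversary's problem gives
$$u_i=\frac{\omega\big(\sqrt{\phi_1\phi_2}-\omega\phi_i\big)}{1-\omega^2}.$$
The players' budgets enter only through their sum, so a small budget transfer has no effect. A small valuation transfer helps the donor and hurts the recipient. Thus no game near $G^1$ is improvable, in line with Theorem 2(b).

## 4 Conclusion

We have shown that the prevalence of mutually beneficial joint transfers does not depend on the General Lotto formula. For two players and arbitrary ratio contests, almost every tight game with positive payoffs admits them. For a common analytic contest, they exist almost everywhere unless the contest is of difference form. For more players, the ratio result holds when the contests are piecewise analytic.

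Several questions remain open. We do not know whether piecewise analyticity can be removed from Theorem 3, and Theorem 2 does not cover two different analytic contests. It would also be useful to treat transfers of indivisible battlefields, which change the contest on each front along with its stake.
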